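\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of error bounds and group recovery for tree-aggregated compositional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microbiome regressions often use a tree to pool taxa that share a coefficient, and their compositional predictors are observed with error. Li and Wang (2026) proposed the TARCO estimator for this setting and established bounds on its prediction and estimation errors, together with exact recovery of the subtree groups. We give a short, self-contained proof of these results under their original assumptions. The only probabilistic step is an entrywise bound for one Gram matrix, which involves neither the tree nor the regression coefficients. The same event covers the uncentered and the sample-centered fits. The tree enters the error bounds through two norm comparisons, and one chain of inequalities gives both the bounds and the existence of the estimator. The argument extends to an error covariance estimated from replicates, where it removes a balance condition on the replicate counts.
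\end{abstract}

\section{Introduction}

Log-contrast models relate an outcome to predictors that are recorded as proportions \citep{aitchison1984log,lin2014variable}. When the components are the leaves of a tree, a penalty on node coefficients encourages all components in a subtree to share one effect \citep{yan2021rare,bien2021tree}. In microbiome studies, the resulting groups indicate the taxonomic level at which an association occurs.

Measurement error biases the Gram matrix on which these methods depend. \citet{loh2012high} analyzed the Lasso after subtracting the error covariance. CoCoLasso restores convexity by projecting the corrected matrix onto the positive semidefinite cone \citep{datta2017cocolasso}, and Eric Lasso adapts this construction to compositions \citep{tan2025high}. \citet{li2026tree} combined the projection with a tree penalty in an estimator called TARCO. Their Theorem~6 bounds its prediction and estimation errors, and their Theorem~8 deduces exact group recovery. The proofs occupy several sections of a supplement. They construct a fixed tree representation of the true coefficient vector, establish a common stochastic event with its help, and adjust the constants of that event for sample centering. We ask how much of this is needed.

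We prove both theorems in full from a single event. We place the covariates, the measurement errors, the regression error, and a column of ones side by side in one matrix, and bound the entries of its Gram matrix. Every random quantity in the analysis is controlled by blocks of this Gram matrix, and the column of ones accounts for centering. The true coefficients and the tree are brought in afterwards by H\"older's inequality. We therefore need no special tree representation, no concentration bound for sums over subtrees, no formula for the dual norm, and no separate bounds for the score and the Gram matrix, such as those in the closeness condition of \citet{datta2017cocolasso}. We then bound every feasible point whose objective value is at most that of the truth, so existence requires no argument of its own.

The individual tools are classical, and our contribution is the reduction. The projection inequality is due to \citet{datta2017cocolasso}, whose proof is the closest predecessor of ours apart from that of \citet{li2026tree}. The basic inequality and the transfer of compatibility between nearby Gram matrices come from Lasso theory \citep{vandegeer2009conditions,buhlmann2011statistics}. The moment calculation is the usual one behind Bernstein's inequality \citep{vershynin2018high}, and we include it so that no outside result is assumed. We have not seen the supplement of \citet{li2026tree}, so our comparison rests on the account of it in their main text. Section~\ref{sec:method} recalls the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses some consequences. All proofs follow in Sections~\ref{sec:proof_reduction}--\ref{sec:proof_replicate}.

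\section{Method}
\label{sec:method}

The model and the estimator are those of \citet{li2026tree}. We write them so that the uncentered and centered fits can be treated together.

\subsection{Model and tree penalty}

Let $Z\in\R^{n\times p}$ contain the latent additive log ratios, with a zero column for the reference component. We observe
\[
y=Z\beta^*+e,\qquad \widetilde Z=Z+U,\qquad
\beta^*\in\cB=\{b\in\R^p:\mathbf 1_p^\top b=0\},
\]
where $U$ is the measurement error. The rows $Z_i$ and $U_i$ are regarded as column vectors.

A given tree has leaves $1,\ldots,p$ and $T$ non-root nodes. These include the leaves, so $p\leq T$. Node $k$ has leaf set $L_k$ and weight $w_k=|L_k|$. Put $W=\diag(w_1,\ldots,w_T)$, and let $A\in\{0,1\}^{p\times T}$ have the indicator of $L_k$ as its $k$th column. For $\alpha\in\R$, define
\[
\Omega_\alpha(b)=\min_{\gamma:A\gamma=b}\|W^\alpha\gamma\|_1,\qquad
L_{\max}(\alpha)=\max_{k\leq T}w_k^{1-\alpha},\qquad
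B_\alpha=\max_{k\leq T}w_k^{-\alpha}.
\]

\subsection{Corrected estimator}

Take $\Pi=I_n$ for the uncentered fit and $\Pi=H_n=I_n-n^{-1}\mathbf 1_n\mathbf 1_n^\top$ for the sample-centered fit. Write $\ip{X}{Y}=n^{-1}X^\top\Pi Y$ for matrices with $n$ rows, and $c_\Pi=\operatorname{tr}(\Pi)/n\in\{1,1-1/n\}$. Given a working error covariance $\widehat\Sigma$, set
\[
\widehat Q=\ip{\widetilde Z}{\widetilde Z}-c_\Pi\widehat\Sigma,\qquad
\widetilde q=\ip{\widetilde Z}{y},\qquad
\widetilde Q\in\argmin_{Q\succeq0}\|\widehat Q-Q\|_{\max},
\]
where $\|\cdot\|_{\max}$ is the largest absolute entry. The argmin is nonempty because the cone is closed, and we call any of its elements a leaf projection. For $\lambda>0$, the \emph{beta program} minimizes
\[
F(b)=\tfrac12b^\top\widetilde Qb-\widetilde q^\top b+\lambda\Omega_\alpha(b),\qquad b\in\cB.
\]
In tree coordinates, TARCO selects a constrained projection
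\[
\widetilde\Psi\in\argmin_{M\succeq0,\ M\ker(A)=\{0\}}
\|W^{-1}(A^\top\widehat QA-M)W^{-1}\|_{\max},
\]
and the \emph{gamma program} minimizes
\[
G(\gamma)=\tfrac12\gamma^\top\widetilde\Psi\gamma-\widetilde q^\top A\gamma+\lambda\|W^\alpha\gamma\|_1,\qquad A\gamma\in\cB.
\]
The next lemma collects all that the error bounds require of the tree. The norm property and part (b) are stated by \citet{li2026tree}; we reprove them for completeness.

\begin{lemma}[Reduction to the leaves]
\label{lem:reduction}
(a) The function $\Omega_\alpha$ is a norm, and
\begin{equation}
\|b\|_1\leq L_{\max}(\alpha)\Omega_\alpha(b),\qquad
\|b\|_\infty\leq B_\alpha\Omega_\alpha(b),\qquad b\in\R^p.
\label{eq:norms}
\end{equation}
(b) The constrained projections are the matrices $\widetilde\Psi=A^\top\widetilde QA$ with $\widetilde Q$ a leaf projection. For such a pair, $A$ maps the set of gamma minimizers onto the set of beta minimizers.
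\end{lemma}

\section{Theoretical properties}
\label{sec:theory}

We first state the event on which all bounds hold, and then its consequences for estimation and group recovery. The proofs of the two theorems are complete by the end of Section~\ref{sec:proof_main}. Section~\ref{sec:proof_replicate} concerns only the extension to replicates.

\subsection{Stochastic assumptions and a single event}
\label{sec:assumptions}

The triples $(Z_i,U_i,e_i)$ are independent but need not be identically distributed. The error $U_i$ is independent of $(Z_i,e_i)$, with mean zero and covariance $\Sigma$. The covariates are centered at their population means; of this we use only $\sum_i\E Z_i=0$. With $\|X\|_{\psi_2}=\inf\{d>0:\E\exp(X^2/d^2)\leq2\}$, assume for all $i,j$ and all $t\in\R$ that
\[
\|Z_{ij}\|_{\psi_2}\leq\nu_Z,\qquad \|U_{ij}\|_{\psi_2}\leq\nu_U,
\]
\[
\E(e_i\mid Z_i)=0,\qquad \E\{\exp(te_i)\mid Z_i\}\leq\exp(t^2\sigma_e^2/2).
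\]
Until Section~\ref{sec:replicate}, the covariance is known and $\widehat\Sigma=\Sigma$. Let $Q_Z=\ip{Z}{Z}$ and $Q_0=\E(n^{-1}Z^\top Z)$, and put
\[
\rho_{n,T}=\sqrt{\frac{\log(\mathrm eT)}{n}}+\frac{\log(\mathrm eT)}{n},
\]
\[
\zeta_1=\nu_U^2\max\{\sigma_e^2,\nu_Z^2\|\beta^*\|_1^2\},\qquad
\zeta_2=\nu_U^2\max\{\nu_Z^2,\nu_U^2\}.
\]
Throughout, fix any $c_0\geq1$ and set $C_1=84(c_0+2)$.

\begin{lemma}[Single event]
\label{lem:event}
Under these assumptions, there is an event of probability at least $1-T^{-c_0}$ on which, for both choices of $\Pi$ and every leaf projection,
\begin{gather*}
\|Q_Z-Q_0\|_{\max}\leq C_1\rho_{n,T}\nu_Z^2,\qquad
\|\widetilde Q-Q_Z\|_{\max}\leq C_1\rho_{n,T}\sqrt{\zeta_2},\\
\|\widetilde q-\widetilde Q\beta^*\|_\infty
\leq C_1\rho_{n,T}\bigl\{\nu_Z\sigma_e+\sqrt{\zeta_1}+\|\beta^*\|_1\sqrt{\zeta_2}\bigr\}.
\end{gather*}
\end{lemma}

The constants $C_0,C_1,c_0$ of \citet{li2026tree} are the unspecified constants of their Lemma~4. By \eqref{eq:norms} and H\"older's inequality, Lemma~\ref{lem:event} implies that lemma with $C_0=1$ and the present $C_1$ and $c_0$.

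\subsection{Compatibility and error bounds}

The design condition and the two thresholds below are unchanged from \citet{li2026tree}.

\begin{condition}[Compatibility]
\label{cond:compatibility}
Let
\[
\cE=\bigl\{h\in\cB:\Omega_\alpha(\beta^*+h)-\Omega_\alpha(\beta^*)\leq\tfrac12\Omega_\alpha(h)\bigr\}.
\]
Assume that $\beta^*\neq0$ and that $\kappa^2=\inf_{h\in\cE\setminus\{0\}}h^\top Q_0h/\Omega_\alpha^2(h)$ is positive.
\end{condition}

Define
\begin{align*}
\lambda_{n,\alpha}&=2C_1L_{\max}(\alpha)\rho_{n,T}
\bigl\{\nu_Z\sigma_e+\sqrt{\zeta_1}+\|\beta^*\|_1\sqrt{\zeta_2}\bigr\},\\
d_{n,\alpha}&=C_1L_{\max}^2(\alpha)\bigl(\nu_Z^2+\sqrt{\zeta_2}\bigr)\rho_{n,T}.
\end{align*}

\begin{theorem}[Prediction and estimation; Theorem 6 of \citealp{li2026tree}]
\label{th:main}
Suppose that the assumptions of Section~\ref{sec:assumptions} and Condition~\ref{cond:compatibility} hold, that $\lambda>0$ and $\lambda\geq\lambda_{n,\alpha}$, and that $d_{n,\alpha}\leq\kappa^2/2$. With probability at least $1-T^{-c_0}$, the following holds for both choices of $\Pi$ and every selected projection. The beta and gamma programs have minimizers. If $\widehat\beta$ is a beta minimizer, or $\widehat\beta=A\widehat\gamma$ for a gamma minimizer $\widehat\gamma$, then $h=\widehat\beta-\beta^*$ satisfies
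\begin{gather*}
\Omega_\alpha(h)\leq\frac{6\lambda}{\kappa^2},\qquad
h^\top Q_0h\leq\frac{36\lambda^2}{\kappa^2},\qquad
\frac{\|\Pi Zh\|_2^2}{n}\leq\frac{36\lambda^2}{\kappa^2},\\
\|h\|_1\leq\frac{6L_{\max}(\alpha)\lambda}{\kappa^2},\qquad
\|h\|_\infty\leq\frac{6B_\alpha\lambda}{\kappa^2}.
\end{gather*}
\end{theorem}

The proof gives these bounds for every $\widehat\beta\in\cB$ with $F(\widehat\beta)\leq F(\beta^*)$. It also gives Corollary~7 of \citet{li2026tree}: if $\beta^*=0$, $\lambda>0$, and $\lambda\geq\lambda_{n,\alpha}$, then $\widehat\beta=0$ on the same event, with no condition on $Q_0$.

\subsection{Recovery of subtree groups}

In this subsection the root counts as a node. Write $\diam_b(L_k)=\max_{i,j\in L_k}|b_i-b_j|$. Let $\cG(b,\tau)$ consist of the leaf sets of those nodes that satisfy $\diam_b(L_k)\leq\tau$ and have no strict ancestor satisfying this inequality. The true groups are $\cG^*=\cG(\beta^*,0)$. Let $\Delta_{\mathrm{merge}}$ be the minimum of $\diam_{\beta^*}(L_k)$ over nodes whose leaf set contains at least two true groups, with $\min\varnothing=+\infty$.

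\begin{theorem}[Group recovery; Theorem 8 of \citealp{li2026tree}]
\label{th:groups}
In the setting of Theorem~\ref{th:main}, let $r_n=6B_\alpha\lambda/\kappa^2$ and suppose $2r_n\leq\tau_\beta<\Delta_{\mathrm{merge}}-2r_n$. On the same event, $\cG(\widehat\beta,\tau_\beta)=\cG^*$ for every $\widehat\beta$ in that theorem.
\end{theorem}

Such a threshold exists exactly when $\Delta_{\mathrm{merge}}>4r_n$.

\subsection{Extension to a covariance estimated from replicates}
\label{sec:replicate}

Suppose that auxiliary unit $i=1,\ldots,n_a$ provides a fixed number $t_i\geq2$ of measurements $Z_i^{\mathrm{aux}}+U_{is}^{\mathrm{aux}}$, $s=1,\ldots,t_i$. The errors $U_{is}^{\mathrm{aux}}$ are mutually independent, with mean zero, covariance $\Sigma$, and coordinatewise $\psi_2$ norms at most $\nu_U$. They may depend on the primary data. Let $m=\sum_i(t_i-1)$, and let $\widehat\Sigma$ be the pooled within-unit matrix of sums of squares and products, divided by $m$.

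\begin{corollary}[Estimated covariance]
\label{cor:replicate}
Put $\omega=12(c_0+2)\nu_U^2\rho_{m,T}$. Theorems~\ref{th:main} and~\ref{th:groups} hold for this $\widehat\Sigma$, with probability at least $1-2T^{-c_0}$, after $4L_{\max}(\alpha)\|\beta^*\|_1\omega$ is added to $\lambda_{n,\alpha}$ and $2L_{\max}^2(\alpha)\omega$ is added to $d_{n,\alpha}$.
\end{corollary}

Since $m\geq n_a$, this contains Corollary~9 of \citet{li2026tree}, without their balance condition $\max_i(t_i-1)\leq C_rm/n_a$. The proof uses the averaging device of \citet[Section~5]{hoeffding1963probability}.

\section{Discussion}
\label{sec:discussion}

Separating the probability from the tree makes two extensions immediate. First, $T$ enters the proof of Lemma~\ref{lem:event} only as an upper bound for $p$. It can therefore be replaced by $p$ in both the rate and the probability, and the resulting event serves all trees on the $p$ leaves at once.

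Second, the proof applies to any norm on $\gamma$ whose induced norm satisfies \eqref{eq:norms}. \citet{li2026tree} use the descendant penalty $\sum_k\|(\gamma_j)_{j:L_j\subseteq L_k}\|_2$ in their numerical work but do not include it in their theory. This penalty is at least $\|\gamma\|_1$, so its induced norm satisfies \eqref{eq:norms} with $\alpha=0$. Both theorems thus hold for it, with the induced norm in place of $\Omega_\alpha$ in the objective, the compatibility condition, and the bounds.

We have not tried to optimize $C_1$. As in the original results, the admissible $\lambda$ and $\tau_\beta$ depend on unknown quantities, and a guarantee for data-driven choices is left for future work.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

We abbreviate $\Omega=\Omega_\alpha$ and $L=L_{\max}(\alpha)$.

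\section{Reduction to the leaves}
\label{sec:proof_reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $J\in\R^{T\times p}$ place a vector on the leaf nodes, so that $AJ=I_p$.

(a) The minimum defining $\Omega(b)$ is the minimum of a norm over a nonempty affine set. It is therefore attained, and it is absolutely homogeneous and subadditive in $b$. If $A\gamma=b$, then $\|b\|_1\leq\sum_kw_k|\gamma_k|$ and $\|b\|_\infty\leq\sum_k|\gamma_k|$. This gives \eqref{eq:norms}, and hence also $\Omega(b)>0$ for $b\neq0$.

(b) Since $\gamma-JA\gamma\in\ker(A)$ for every $\gamma$, a feasible $M$ satisfies $M=MJA$, and so $M=A^\top(J^\top MJ)A$ by symmetry. The feasible matrices are thus exactly the $A^\top QA$ with $Q\succeq0$. For any $D$, the $(k,l)$ entry of $W^{-1}A^\top DAW^{-1}$ is the average of $D$ over $L_k\times L_l$, and pairs of leaves return the entries of $D$ itself. Its max norm therefore equals $\|D\|_{\max}$, and the two projection problems coincide. Finally, $\widetilde\Psi=A^\top\widetilde QA$ gives $F(b)=\min_{A\gamma=b}G(\gamma)$, which proves the claim about minimizers.
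\end{proof}

\section{The single event}
\label{sec:proof_event}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Let
\[
V=\Bigl(\frac{Z}{\nu_Z},\ \frac{U}{\nu_U},\ \frac{e}{2\sigma_e}\Bigr)\in\R^{n\times(2p+1)},\qquad
\Gamma=\E(n^{-1}V^\top V).
\]
If a scale is zero, its variables vanish almost surely and we set that block to zero. The moment and independence assumptions make $\Gamma$ block diagonal. Each entry of $V$ satisfies $\E\exp(V_{ij}^2)\leq2$. This is assumed for the first two blocks. For the last, an independent $g\sim N(0,1)$ gives
\[
\E\exp\{e_i^2/(4\sigma_e^2)\}=\E\exp\{ge_i/(\sqrt2\sigma_e)\}\leq\E\exp(g^2/4)=\sqrt2.
\]
By Jensen's inequality $\E V_{ij}^2\leq1$, so $\|\Gamma\|_{\max}\leq1$ and $\|\Sigma\|_{\max}\leq\nu_U^2$.

\emph{Concentration.} Let $\xi=XY$, where $X$ and $Y$ are entries in one row of $(V,\mathbf 1_n)$. Then $\E\exp|\xi|\leq\frac12\E\{\exp(X^2)+\exp(Y^2)\}\leq3$. For $|t|\leq1$, the exponential series gives $\exp(t\xi)\leq1+t\xi+t^2(\exp|\xi|-1)$. Taking expectations and using $1+u\leq\exp(u)$, we obtain
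\begin{equation}
\E\exp\{t(\xi-\E\xi)\}\leq\exp(2t^2),\qquad |t|\leq1.
\label{eq:mgf}
\end{equation}
A sum $S$ of $n$ independent such variables $\xi-\E\xi$ thus has $\E\exp(tS)\leq\exp(2nt^2)$. Put
\[
x=(c_0+2)\log(\mathrm eT),\qquad t=\min\{1,\sqrt{x/n}\},\qquad \varepsilon=3(c_0+2)\rho_{n,T}.
\]
Then $2t+x/(nt)\leq3\max\{\sqrt{x/n},x/n\}\leq\varepsilon$, and Markov's inequality yields
\begin{equation}
\Pr(|S|>n\varepsilon)\leq2\exp(2nt^2-nt\varepsilon)\leq2\exp(-x).
\label{eq:tail}
\end{equation}
The Gram matrix of $(V,\mathbf 1_n)$ has at most $(p+1)(2p+3)\leq10T^2$ distinct entries, and $20T^2\exp(-x)\leq T^{-c_0}$ because $\mathrm e^3>20$. Hence, with probability at least $1-T^{-c_0}$,
\begin{equation}
\|n^{-1}V^\top V-\Gamma\|_{\max}\leq\varepsilon,\qquad \|\bar v\|_\infty\leq\varepsilon,
\label{eq:event}
\end{equation}
where $\bar v=n^{-1}V^\top\mathbf 1_n$ has mean zero. The rest of the proof is deterministic on this event.

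\emph{Centering.} Centering subtracts $\bar v\bar v^\top$ from $n^{-1}V^\top V$. By \eqref{eq:event} and the Cauchy--Schwarz inequality, $\bar v_j^2\leq\min\{\varepsilon^2,1+\varepsilon\}\leq2\varepsilon$. Thus $\|\ip{V}{V}-\Gamma\|_{\max}\leq3\varepsilon$ for both choices of $\Pi$. Also $\|(1-c_\Pi)\Sigma\|_{\max}\leq\nu_U^2/n\leq\varepsilon\nu_U^2$. With $\theta=4\varepsilon$, the blocks of $\ip{V}{V}$ therefore satisfy
\begin{align*}
\|Q_Z-Q_0\|_{\max}&\leq\theta\nu_Z^2,&
\|\ip{U}{Z}\|_{\max}&\leq\theta\sqrt{\zeta_2},\\
\|\ip{U}{U}-c_\Pi\Sigma\|_{\max}&\leq\theta\sqrt{\zeta_2},&
\|\ip{\widetilde Z}{e}\|_\infty&\leq2\theta\bigl(\nu_Z\sigma_e+\sqrt{\zeta_1}\bigr).
\end{align*}

\emph{Projection and score.} We have $\widehat Q-Q_Z=\ip{Z}{U}+\ip{U}{Z}+\ip{U}{U}-c_\Pi\Sigma$. Since $Q_Z\succeq0$ is a candidate in the projection,
\begin{equation}
\|\widetilde Q-Q_Z\|_{\max}
\leq\|\widetilde Q-\widehat Q\|_{\max}+\|\widehat Q-Q_Z\|_{\max}
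\leq2\|\widehat Q-Q_Z\|_{\max}\leq6\theta\sqrt{\zeta_2}.
\label{eq:projection}
\end{equation}
Substituting $y=Z\beta^*+e$ gives
\begin{equation}
\widetilde q-\widetilde Q\beta^*=\ip{\widetilde Z}{e}+\{\ip{U}{Z}+Q_Z-\widetilde Q\}\beta^*,
\label{eq:score}
\end{equation}
whose sup norm is at most $2\theta(\nu_Z\sigma_e+\sqrt{\zeta_1})+7\theta\|\beta^*\|_1\sqrt{\zeta_2}$. As $7\theta=C_1\rho_{n,T}$, all three bounds follow.
\end{proof}

\section{Error bounds and group recovery}
\label{sec:proof_main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Work on the event of Lemma~\ref{lem:event}, and let $s=\widetilde q-\widetilde Q\beta^*$. H\"older's inequality and $\|h\|_1\leq L\Omega(h)$ give, for all $h\in\R^p$ and $Q\in\{Q_0,Q_Z\}$,
\[
|h^\top s|\leq\tfrac12\lambda\Omega(h),\qquad
|h^\top(\widetilde Q-Q)h|\leq d_{n,\alpha}\Omega^2(h)\leq\tfrac12\kappa^2\Omega^2(h).
\]
Take any $h\in\cB$ with $F(\beta^*+h)\leq F(\beta^*)$, that is,
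\[
\tfrac12h^\top\widetilde Qh-h^\top s+\lambda\{\Omega(\beta^*+h)-\Omega(\beta^*)\}\leq0.
\]
Since $\widetilde Q\succeq0$, the bound on $h^\top s$ and the triangle inequality give
\begin{equation}
0\leq h^\top\widetilde Qh
\leq\lambda\Omega(h)-2\lambda\{\Omega(\beta^*+h)-\Omega(\beta^*)\}
\leq3\lambda\Omega(h).
\label{eq:chain}
\end{equation}
The first two inequalities show that $h\in\cE$, so $\kappa^2\Omega^2(h)\leq h^\top Q_0h$. The last two show that
\[
h^\top Qh\leq3\lambda\Omega(h)+\tfrac12\kappa^2\Omega^2(h),\qquad Q\in\{Q_0,Q_Z\}.
\]
Taking $Q=Q_0$ yields $\Omega(h)\leq6\lambda/\kappa^2$. The right-hand side is then at most $36\lambda^2/\kappa^2$, which gives both prediction bounds because $h^\top Q_Zh=n^{-1}\|\Pi Zh\|_2^2$. The $\ell_1$ and $\ell_\infty$ bounds follow from \eqref{eq:norms}.

In particular, the closed set $\{b\in\cB:F(b)\leq F(\beta^*)\}$ is bounded, and it contains $\beta^*$. The continuous function $F$ therefore attains its minimum over $\cB$, and all minimizers lie in this set. Lemma~\ref{lem:reduction}(b) transfers the conclusions to every constrained projection and to the gamma program.
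\end{proof}

The derivation of \eqref{eq:chain} does not involve $\kappa$. When $\beta^*=0$, it gives $0\leq-\lambda\Omega(h)$ and hence $h=0$. This proves the assertion made after Theorem~\ref{th:main}.

\begin{proof}[Proof of Theorem~\ref{th:groups}]
Since $\|\widehat\beta-\beta^*\|_\infty\leq r_n$, the true and fitted diameters at any node $k$ differ by at most $2r_n$. If $\beta^*$ is constant on $L_k$, then $\diam_{\widehat\beta}(L_k)\leq2r_n\leq\tau_\beta$. Otherwise, take two leaves in $L_k$ with different true coefficients. For each, the highest ancestor on whose leaves $\beta^*$ is constant lies below $k$. Thus $L_k$ contains two distinct true groups, and $\diam_{\widehat\beta}(L_k)\geq\Delta_{\mathrm{merge}}-2r_n>\tau_\beta$. The conditions $\diam_{\widehat\beta}(L_k)\leq\tau_\beta$ and $\diam_{\beta^*}(L_k)=0$ select the same nodes, and hence the same maximal nodes.
\end{proof}

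\section{Estimated covariance}
\label{sec:proof_replicate}

\begin{proof}[Proof of Corollary~\ref{cor:replicate}]
If $\nu_U=0$, then $\widehat\Sigma=\Sigma=0$, so suppose $\nu_U>0$. The matrix of sums of squares and products in unit $i$ is $(t_i-1)/2$ times the average of $DD^\top$ over all differences $D=U_{is}^{\mathrm{aux}}-U_{is'}^{\mathrm{aux}}$ with $s\neq s'$. Choose $\lfloor t_i/2\rfloor$ disjoint pairs of replicates in each unit $i$. To a chosen pair $r$ in that unit, with difference $D_r$, assign
\[
X_r=\frac{D_r}{2\nu_U},\qquad a_r=\frac{t_i-1}{2\lfloor t_i/2\rfloor}\leq1.
\]
Then $\sum_ra_r=m/2$ and $\E X_rX_r^\top=\Sigma/(2\nu_U^2)$. By symmetry, $m(\widehat\Sigma-\Sigma)/(4\nu_U^2)$ is the average, over all choices of pairs, of
\[
\sum_ra_r\bigl(X_rX_r^\top-\E X_rX_r^\top\bigr).
\]
For each choice the $X_r$ are independent, and $\E\exp(X_{rj}^2)\leq2$ by convexity. Jensen's inequality and \eqref{eq:mgf} show that each entry $S$ of the average satisfies
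\[
\E\exp(tS)\leq\exp\Bigl(2t^2\sum_ra_r^2\Bigr)\leq\exp(2mt^2),\qquad |t|\leq1.
\]
Hence \eqref{eq:tail} applies with $m$ in place of $n$. A union bound over the $p^2$ entries gives $\|\widehat\Sigma-\Sigma\|_{\max}\leq\omega$ with probability at least $1-T^{-c_0}$.

On the intersection of this event with \eqref{eq:event}, the final bound in \eqref{eq:projection} increases by at most $2\omega$. The bound on \eqref{eq:score} therefore increases by at most $2\omega\|\beta^*\|_1$. The additions to $\lambda_{n,\alpha}$ and $d_{n,\alpha}$ absorb these terms, and the proofs in Section~\ref{sec:proof_main} apply unchanged.
\end{proof}

\end{document}
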